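\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\name}[1]{{\emph{\textbf{(#1)}}}}

\title{Capability Composition in Heterogeneous Teams\\ with Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

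\begin{abstract}
Cooperative behavior can be generated by training one generative model per agent and conditioning the product of the models on the constraints of a task. Yet, the constraints may have exponentially small probability under that product, and conditioning then amplifies the errors of the models. We determine how many single-agent demonstrations are needed to recover the law of the cooperative trajectories. We assume only that the role of each agent, taken alone, is at most $K$ times more likely in the team than in its demonstrations. For $N$ agents and model classes of log-cardinality $d$, we prove that order $KdN^{3/2}/\eps^2$ demonstrations per agent are necessary and sufficient for total variation error $\eps$, up to logarithmic factors. The bound holds for arbitrary constraints and does not depend on their probability. In contrast, exact conditioning of models trained without knowledge of the task needs a number of demonstrations exponential in $d$, even for $N=2$ and $K=1$. Finally, we show that pre-trained models can be corrected by one weight function per agent, with an error that is optimal up to a constant.
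\end{abstract}

\section{Introduction}\label{sec:intro}

Demonstrations of a single robot are much easier to collect than demonstrations of a team. Recent methods therefore train a diffusion model for each agent separately, and couple the models during sampling through constraints~\cite{MLEP} or costs~\cite{PFBA}. The resulting team trajectories differ from everything in the data. Two robots that move independently, for instance, almost never stay together long enough to carry an object. The methods rely on a principle that is common in compositional generation, namely that a composition of models generalizes as long as each component is used in distribution~\cite{DK}. Whether the principle holds for learned models, and how much data it requires, has not to our knowledge been established.

We show that the principle fails for the usual composition and holds after a correction. The failure occurs because each learned model puts a little probability on trajectories that its agent never performs. When such trajectories of different agents fit together, they can outweigh all the true ways to cooperate. To remove them, we observe that they have a signature that can be checked one agent at a time: the team relies on trajectories that are rare under that agent's own model. Limiting this reliance gives guarantees in which the probability of the constraints does not appear.

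\noindent
\textbf{Related work.} Morales, Lin, Egerstedt and Pasqualetti~\cite{MLEP} formulate the capability composition problem. They prove that a barrier-guided sampler, adapted from~\cite{GAP}, can reach every feasible team trajectory, and they do not quantify the law of its output. Peters et al.~\cite{PFBA} require the product of the single-agent models to cover the support of the desired behavior. Sampling methods for products of models~\cite{Du23,Skreta} aim at the composition of the \emph{learned} densities. Soiffer et al.~\cite{Soiffer} find that such methods can reinforce score errors when the composition is out of distribution for its factors. Our negative result holds even when every factor is in distribution. One can also recombine recorded samples of the agents~\cite{KCJ,LYV}, but the number of samples then grows with the rarity of the joint event.

We use several known ideas. Pessimism under partial coverage comes from offline reinforcement learning~\cite{JYW,US}, and has been used in inference-time alignment~\cite{Huang}. Two distributions are compared through their common part in robust statistics~\cite{SCV}. Our reweighting is a scaling iteration in the style of unbalanced optimal transport~\cite{CPSV}. The upper bound uses Maurey's random sparsification~\cite{Pisier}, and the lower bound uses Assouad's method~\cite{Tsybakov}.

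\noindent
\textbf{Contributions.} First, we prove that no training rule that ignores the task, followed by exact guidance, succeeds with fewer than exponentially many demonstrations (Proposition~\ref{prop:exact}). Second, we give a correction that leaves the pre-trained networks unchanged and turns a total Hellinger error $\eta$ of the models into an error $O(\sqrt{NK}\,\eta)$ for the team, which is optimal (Theorem~\ref{thm:reweight} and Proposition~\ref{prop:tight}). This amounts to order $KdN^2/\eps^2$ demonstrations per agent. Third, and this is the main result, we prove that the minimax number of demonstrations per agent is of order
\[
  K\,d\,N^{3/2}/\eps^2
\]
up to logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). These results concern the statistical error. Conditioning a diffusion model is computationally hard in general~\cite{Gupta}, and we say explicitly which computations each algorithm requires.

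\section{Problem formulation}\label{sec:problem}

A team of $N$ agents has trajectory $X=(X_1,\dots,X_N)$, where $X_i$ lies in a Euclidean space or in a finite set. Densities are taken with respect to the Lebesgue or the counting measure. When agent $i$ acts alone, its trajectory has an unknown density $p_i$. The task is a known measurable set $\C$ of team trajectories. In~\cite{MLEP}, $\C$ is an intersection over agents and times of unions of individual and cooperative constraint sets. We make no assumption on its shape.

For a tuple $q=(q_1,\dots,q_N)$ of non-negative integrable functions, let
\begin{equation}\label{eq:target}
  q^\otimes(X)=\prod_i q_i(X_i),\qquad Z(q)=\int_\C q^\otimes,\qquad
  \pi^q=\one_\C\,q^\otimes/Z(q).
\end{equation}
We assume that $Z=Z(p)>0$, and call $\pi=\pi^p$ the \emph{cooperative law}. Among the laws supported on $\C$, it is the closest to the product prior in relative entropy. We write $\nu_i$ for the marginal density of $X_i$ under a team density $\nu$, and $\nu(\phi)=\int\nu\phi$. We also use
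\[
  \TV(f,g)=\tfrac12\int|f-g|,\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad
  H^2(p,q)=\sum_iH^2(p_i,q_i).
\]
The distance $H$ satisfies the triangle inequality and does not increase under marginalization. For probability densities, $\TV\le H$, $H^2\le2\,\TV$ and $H^2\le\KL$.

A diffusion model of agent $i$ generates a density $\hat p_i$. Under the usual regularity conditions, $\KL(p_i\|\hat p_i)$ is at most the weighted mean square error of the score plus an initialization error~\cite{SDME}. Hence accurate scores give a small $H(p,\hat p)$. By \emph{exact guidance} we mean any method that samples from $\pi^{\hat p}$.

\begin{assumption}\name{Each role is covered by the demonstrations}\label{as:cover}
  There are $K\ge1$ and $\kappa\ge0$ such that the sets $E_i=\{\pi_i\le Kp_i\}$ satisfy $\sum_i\int_{E_i^c}\pi_i\le\kappa$.
\end{assumption}

Assumption~\ref{as:cover} involves one agent at a time. The joint ratio $\pi/p^\otimes$ equals $1/Z$ on $\C$ and can be arbitrarily large. A condition of this kind is needed. Indeed, $E_i^c$ has probability at most $1/K$ under $p_i$. If it has probability $\kappa_i<1$ under $\pi_i$, then conditioning $p_i$ on $E_i$ moves $\pi$ by $\kappa_i$ in total variation, while it moves the law of $m$ demonstrations by at most $m/K$.

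\begin{example}\name{Carrying an object}\label{ex:carry}
  Each of two robots makes $T$ moves, up or down, uniformly at random. There is also a shortcut, which neither robot can execute. The robots carry an object, so $\C=\{X_1=X_2\}$. Then $Z=2^{-T}$ and $\pi_i=p_i$, so $K=1$ and $\kappa=0$. Suppose that each model takes the shortcut with probability $\beta$ and otherwise follows $p_i$. Exact guidance takes the shortcut with probability $\beta^2/(\beta^2+(1-\beta)^22^{-T})$. For $T=50$ and $\beta=10^{-6}$, this exceeds $0.999$.
\end{example}

We study the following problem: given $\C$, $K$, and $m$ demonstrations from each $p_i$, all independent, return a law $\hat\nu$ on $\C$ such that $\TV(\hat\nu,\pi)\le\eps$ with probability at least $9/10$. The complexity of the individual agents is measured as follows.

\begin{assumption}\name{Model classes}\label{as:class}
  There are known sets $\Pc_i$ of at most $e^d$ probability densities, with $d\ge1$, and each $\Pc_i$ contains some $f_i^\star$ with $\int|p_i-f_i^\star|\le m^{-2}$.
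\end{assumption}

For instance, if $p_i$ belongs to a family whose densities depend on $W$ bounded parameters in an $L^1$-Lipschitz way, then a grid on the parameters gives $d$ equal to $W$ times a logarithmic factor. Our lower bounds use finite trajectory spaces. They carry over to Euclidean spaces by replacing the points with disjoint unit cubes.

\section{Main results}\label{sec:main}

The models in Example~\ref{ex:carry} were chosen to fail. We first show that better training does not remove the failure.

\begin{proposition}\name{Exact guidance needs exponentially many demonstrations}\label{prop:exact}
  Let $N=2$, $d\ge4$ and $m\le e^d/10$. There is a class $\Pc$ of at most $e^d$ densities with the following property. For every, possibly randomized, rule that maps the demonstrations to densities $(\hat p_1,\hat p_2)$ without knowledge of the task, there are $p_1=p_2\in\Pc$ and a task with $K=1$ and $\kappa=0$ such that, with probability at least $1/2$, either $Z(\hat p)=0$ or $\TV(\pi^{\hat p},\pi)>1/4$.
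\end{proposition}

\begin{proof}
Let $M=\lfloor e^d\rfloor$, and let each trajectory space consist of $M$ cells $B_1,\dots,B_M$ of $R=64M$ points each. In instance $j$, both priors are uniform on the complement of $B_j$, and $\C=\{X_1=X_2\}\cup(B_j\times B_j)$. Then $\pi$ gives mass $u=1/((M-1)R)$ to each diagonal point outside $B_j\times B_j$, and $\pi_i=p_i$.

Fix $\hat p$, and call $j$ good if $Z(\hat p)>0$ and $\TV(\pi^{\hat p},\pi)\le1/4$ in instance $j$. We claim that at most $M/3+1$ indices are good. Suppose that some index is good. Then $D=\sum_x\hat p_1(x)\hat p_2(x)>0$. Let $\rho=\hat p_1\hat p_2/D$. Since $\pi^{\hat p}(x,x)\le\rho(x)$, we have $\sum_x\min\{\rho(x),u\}\ge3/4$. Hence the numbers
\[
  o_j=\frac1R\sum_{x\in B_j}\min\{\rho(x)/u,1\}\in[0,1]
\]
have sum at least $3(M-1)/4$, and at most $M/3+1$ of them are below $1/4$. If $o_j\ge1/4$, the Cauchy--Schwarz inequality gives, in instance $j$,
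\[
  Z(\hat p)\ge\sum_{x\in B_j}\hat p_1(x)\sum_{x\in B_j}\hat p_2(x)
  \ge D\Big(\sum_{x\in B_j}\sqrt{\rho(x)}\Big)^2\ge DuR^2o_j^2\ge4D .
\]
The diagonal then has probability at most $1/4$ under $\pi^{\hat p}$, so $j$ is not good. This proves the claim.

Now draw $j$ uniformly. Given the demonstrations and $\hat p$, the index $j$ is uniform on the cells that contain no demonstration. It is therefore good with probability at most $(M/3+1)/(M-2m)\le1/2$, and the same bound holds for some fixed $j$.
\end{proof}

The failure is caused by probability that the models add to the prior. Probability that they remove does little harm, as we show next.

\begin{lemma}\name{Trimming the prior}\label{lem:trim}
  Let Assumption~\ref{as:cover} hold. For a tuple $q$ of non-negative integrable functions, let
  \[
    \ell(q)=\kappa+\sum_i\int_{E_i}\pi_i\,(1-q_i/p_i)_+,\qquad
    q_i^\circ=\one_{E_i}\min\{p_i,q_i\}.
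  \]
  \begin{itemize}
  \item[(i)] $\ell(q)\le\kappa+2\sqrt{NK}\,H(p,q)$.
  \item[(ii)] $Z(q^\circ)\ge(1-\ell(q))Z$. If $\ell(q)\le1/2$, then $\pi_i^{q^\circ}\le2Kq_i^\circ$ for every $i$.
  \item[(iii)] If $Z(q)>0$, then $\TV(\pi,\pi^q)\le\max\big\{\ell(q),\ \sum_i\int\pi_i^q\,(1-p_i/q_i)_+\big\}$.
  \end{itemize}
\end{lemma}

\begin{proof}
For (i), use $(1-q_i/p_i)_+\le2|\sqrt{p_i}-\sqrt{q_i}|/\sqrt{p_i}$ and $\int_{E_i}\pi_i^2/p_i\le K$, and apply the Cauchy--Schwarz inequality to the integral and to the sum.

For (ii), note that $Z(q^\circ)/Z=\pi\big(\prod_iq_i^\circ/p_i\big)$, and that $\prod_iy_i\ge1-\sum_i(1-y_i)$ for $y_i\in[0,1]$. If $\ell(q)\le1/2$, then $\pi^{q^\circ}\le2\pi q_i^\circ/p_i$, and we integrate over the other agents.

For (iii), let $q_i'=\min\{p_i,q_i\}$. Then
$1-\TV(\pi,\pi^q)=\int\min\{\pi,\pi^q\}\ge Z(q')/\max\{Z,Z(q)\}$.
By (ii), $Z(q')/Z\ge1-\ell(q)$. The same product inequality under $\pi^q$ gives $Z(q')/Z(q)\ge1-\sum_i\int\pi_i^q(1-p_i/q_i)_+$.
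\end{proof}

To control both terms in (iii), we look for weights $a_i(X_i)$ such that $q_i=a_i\hat p_i$ satisfies
\begin{equation}\label{eq:balance}
  q_i+\gamma\,\pi_i^q=\hat p_i,\qquad i=1,\dots,N,
\end{equation}
for a small $\gamma>0$. In \eqref{eq:balance}, the team draws its trajectories from the supply $\hat p_i$ of each agent, and $q_i$ is what remains. A rare trajectory is exhausted before the team can rely on it. Algorithm~\ref{alg:reweight} solves \eqref{eq:balance} approximately. Given the current weights and $\nu=\pi^{a\hat p}$, it minimizes the risk
\begin{equation}\label{eq:risk}
  R_i(b)=\gamma\,\nu_i(b-1)+\hat p_i\big(a_i(b-1)-\log b\big)
\end{equation}
over positive functions $b(X_i)$ with $\log b$ bounded. The two terms are expectations over guided team samples and over unguided samples of agent $i$, so that no density has to be evaluated.

\begin{algorithm}[ht]
  \caption{Reweighting pre-trained models}\label{alg:reweight}
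  \small
  \begin{algorithmic}
    \Require models $\hat p_i$, task $\C$, coverage $K$, accuracy $\eta>0$
    \State $\gamma\gets\eta/\sqrt{NK}$, \ $\zeta\gets\eta^2/(2N)$, \ $a_i\gets1$ for every $i$
    \Loop
      \State $\nu\gets\pi^{a\hat p}$
      \State For every $i$, find $b_i$ with $R_i(b_i)\le\inf_bR_i(b)+\zeta$
      \State \textbf{if} $R_i(b_i)\le-\zeta$ for some $i$ \textbf{then} $a_i\gets a_ib_i$ for one such $i$ \textbf{else return} $\nu$
    \EndLoop
  \end{algorithmic}
\end{algorithm}

\begin{theorem}\name{Pre-trained models can be corrected}\label{thm:reweight}
  Let Assumption~\ref{as:cover} hold with $\kappa\le1/10$, let $H(p,\hat p)\le\eta$, and let $\eps=\sqrt{NK}\,\eta\le1/5$. Then Algorithm~\ref{alg:reweight} stops after at most $(2N/\eps)(\log(1/Z)+2)$ updates, and returns a law $\nu$ on $\C$ with $\TV(\nu,\pi)\le5\eps+\kappa$.
\end{theorem}

\begin{proof}
Note that $\gamma NK=\eta^2/\gamma=\eps$. By Lemma~\ref{lem:trim}, $Z(\hat p)\ge Z(\hat p^\circ)\ge Z/2$, so $\nu$ is always defined, and $\pi^\circ=\pi^{\hat p^\circ}$ satisfies $\pi_i^\circ\le2K\hat p_i$. Consider the potential
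\[
  \Phi(a)=\gamma\log Z(a\hat p)+\sum_i\hat p_i(a_i-1-\log a_i),
\]
which is initially non-positive. An update changes the first term by $\gamma\log\nu_i(b_i)\le\gamma\nu_i(b_i-1)$, so it changes $\Phi$ by at most $R_i(b_i)\le-\zeta$. By Jensen's inequality, $\log Z(a\hat p)\ge\log Z(\hat p^\circ)+\sum_i\pi_i^\circ(\log a_i)$. Let $y_i=\gamma\pi_i^\circ/\hat p_i\le2\gamma K<1$. For $y\in[0,1)$,
\[
  \min_{a>0}\,\{a-1-(1-y)\log a\}=-y-(1-y)\log(1-y)\ge-y^2 .
\]
Hence $\Phi(a)\ge\gamma\log(Z/2)-\sum_i\hat p_i(y_i^2)\ge\gamma\log(Z/2)-2\gamma\eps\ge-\gamma(\log(1/Z)+2)$. Since $\gamma/\zeta=2N/\eps$, the bound on the updates follows.

At termination, let $q_i=a_i\hat p_i$, $\tilde p_i=q_i+\gamma\nu_i$ and $t_i=\tilde p_i/\hat p_i$. Then $R_i(b)=\hat p_i(t_i(b-1)-\log b)$. Taking for $b$ truncations of $1/t_i$ shows that $\inf R_i=-\hat p_i(t_i-1-\log t_i)$. The stopping rule gives $\inf R_i>-2\zeta$, and $t-1-\log t\ge(\sqrt t-1)^2$. Therefore $H^2(\hat p,\tilde p)\le2N\zeta=\eta^2$, and $H(p,\tilde p)\le2\eta$.

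We now bound the two terms of Lemma~\ref{lem:trim}(iii). Since $(p_i-q_i)_+\le(p_i-\tilde p_i)_++\gamma\nu_i$,
\[
  \ell(q)\le\ell(\tilde p)+\gamma NK\le\kappa+5\eps .
\]
Where $q_i>p_i$, the inequality of arithmetic and geometric means gives
\[
  \gamma\nu_i\,(1-p_i/q_i)=\tilde p_i+p_i-(q_i+\tilde p_ip_i/q_i)\le(\sqrt{\tilde p_i}-\sqrt{p_i})^2 .
\]
The second term is thus at most $4\eta^2/\gamma=4\eps$.
\end{proof}

Algorithm~\ref{alg:reweight} requires a sampler for the pre-trained models with terminal weight $\one_\C\prod_ia_i$, and a learner that minimizes and evaluates \eqref{eq:risk}. It needs neither the demonstrations nor Assumption~\ref{as:class}, and the agents may share a model. Its error cannot be improved from the same information.

\begin{proposition}\name{The correction is optimal}\label{prop:tight}
  Let $K\ge4$ and $\eps=\sqrt{NK}\,\eta\le1$. There are $\hat p$, $\C$ and two priors $p^\pm$, with $H(p^\pm,\hat p)\le\eta$ and satisfying Assumption~\ref{as:cover} with $\kappa=0$, such that every law is at total variation distance at least $\eps/5$ from $\pi^{p^+}$ or from $\pi^{p^-}$.
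\end{proposition}

\begin{proof}
Each agent takes one of two routes or is idle, and $\C$ requires all agents to take the same route. Let $\rho=\eps/(2N)$. Each route has probability $2/K$ under $\hat p_i$, and the routes have probabilities $2(1\pm\rho)/K$ and $2(1\mp\rho)/K$ under $p_i^\pm$. These are at least $1/K$, which gives coverage, and $H^2(p^\pm,\hat p)\le4N\rho^2/K=\eta^2$. The two cooperative laws are at distance $\tanh(N\operatorname{artanh}\rho)\ge\tanh(\eps/2)\ge2\eps/5$.
\end{proof}

Maximum likelihood gives $\eta^2=O(Nd/m)$, as recalled in the proof below, so Theorem~\ref{thm:reweight} needs $m$ of order $KdN^2/\eps^2$. In Proposition~\ref{prop:tight} the errors of all the agents favor the same route. Such a common bias can be detected from the demonstrations of the whole team even when no single agent reveals it. Searching for it over all the $e^{Nd}$ combinations of models, however, again costs $N^2$ in our analysis. Algorithm~\ref{alg:main} searches only over the models of about $\sqrt N$ random agents, and amplifies their corrections by $\sqrt N$.

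For a tuple $q$ of probability densities, let $\M$ be the set of probability densities $\nu$ supported on $\C$ with $\nu_i\le4Kq_i$ for every $i$. For a tuple $v$ of functions $v_i(X_i)$, define
\begin{equation}\label{eq:F}
  F_v(\nu)=\sum_i\nu_i(v_i)-\KL(\nu\|q^\otimes).
\end{equation}
Ratios with denominator $q_i$ are set to zero where $q_i=0$, and $[y]_s$ denotes the projection of $y$ onto $[-s,s]$. The set $\M$ is convex and closed in total variation. For bounded $v$, maximizing $F_v$ means minimizing the relative entropy to the density proportional to $q^\otimes e^{\sum_iv_i}$. By~\cite[Theorems~2.1 and~2.2]{Csiszar}, if $F_v$ is finite somewhere on $\M$, then it has a unique maximizer $\nu^v\in\M$, and
\begin{equation}\label{eq:pyth}
  F_v(\nu^v)-F_v(\nu)\ge\KL(\nu\|\nu^v)\qquad\text{for all }\nu\in\M .
\end{equation}

\begin{algorithm}[ht]
  \caption{Composition from demonstrations}\label{alg:main}
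  \small
  \begin{algorithmic}[1]
    \Require $m$ demonstrations per agent, classes $\Pc_i$, task $\C$, coverage $K$
    \State $n\gets\lfloor m/2\rfloor$, \ $\eta\gets4\sqrt{Nd/n}$, \ $s\gets N^{-1/2}$
    \State Let $\hat p_i\in\Pc_i$ maximize the likelihood of the first $n$ demonstrations of agent $i$
    \State Among the tuples of probability densities with $H(q,\hat p)\le\eta$, choose $q$ with $Z(q)$ at most twice the infimum
    \State Draw a set $S$ that contains each agent independently with probability $s$
    \State For each $(f_i)_{i\in S}\in\prod_{i\in S}\Pc_i$, form the candidate $\nu^v$ with $v_i=[f_i/q_i-1]_s/s$ for $i\in S$ and $v_i=0$ otherwise
    \State With the next $n$ demonstrations $Y_{i1},\dots,Y_{in}$ of each agent, \Return a candidate $\hat\nu$ that maximizes
    \[
      \hat F(\nu)=\sum_{i=1}^N\frac1n\sum_{k=1}^n\Big(\frac{\nu_i}{q_i}(Y_{ik})-1\Big)-\KL(\nu\|q^\otimes)
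    \]
  \end{algorithmic}
\end{algorithm}

\begin{theorem}\name{Order $N^{3/2}$ demonstrations are sufficient}\label{thm:upper}
  There is a universal constant $A$ such that the following holds. Let $\eps\in(0,1)$, let Assumptions~\ref{as:cover} and~\ref{as:class} hold with $\kappa\le\eps^2/A$, and let
  \[
    m\ \ge\ A\,\frac{K\,d\,N\,\big(\sqrt N+\log(1/\eps)\big)}{\eps^2}.
  \]
  Then, with probability at least $9/10$, Algorithm~\ref{alg:main} is well defined and returns a law $\hat\nu$ on $\C$ with $\TV(\hat\nu,\pi)\le\eps$.
\end{theorem}

\begin{proof}
The constants in $O(\cdot)$ are universal and do not depend on $A$. Let
\[
  \Delta=\kappa+K\eta^2\big(\sqrt N+\log(1/(K\eta^2))\big).
\]
Since $K\eta^2\le48\eps^2/\big(A(\sqrt N+\log(1/\eps))\big)$, we have $\Delta=O(\eps^2\log A/A)$ for large $A$. In particular, $\Delta$ and $K\eta^2$ are below any prescribed constant, and $K\eta^2/s\le\Delta$. For $y\ge0$ and $r\in(0,1]$ we will use
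\begin{equation}\label{eq:elem}
  (|y-1|-r)_+\le3(\sqrt y-1)^2/r,\qquad\min\{(y-1)^2,1\}\le9(\sqrt y-1)^2 .
\end{equation}
For $y\le4$, these follow from $(y-1)^2\le9(\sqrt y-1)^2$ and $(|z|-r)_+\le z^2/(4r)$. For $y>4$, they follow from $y-1\le3(\sqrt y-1)^2$ and $\sqrt y-1>1$. The first inequality gives $\int(|f-g|-rg)_+\le3H^2(f,g)/r$ for all densities $f,g$.

\emph{Step 1: the preliminary models.} With probability at least $1-Nn/m^2\ge0.99$, the first $n$ demonstrations of all agents can be coupled to equal independent samples $Y'_{ik}$ from the densities $f_i^\star$. For such samples we repeat a standard argument~\cite{Zhang}. The product $L(f)=\prod_k\sqrt{(f/f_i^\star)(Y'_{ik})}$ has mean at most $e^{-nH^2(f,f_i^\star)/2}$, and $L(\hat p_i)\ge1$. Hence
\[
  \E\,e^{nH^2(\hat p_i,f_i^\star)/2}\le\sum_{f\in\Pc_i}e^{nH^2(f,f_i^\star)/2}\,\E L(f)\le e^d .
\]
By independence and Markov's inequality, $H^2(\hat p,f^\star)\le2(Nd+5)/n\le12Nd/n$ with probability at least $0.99$. Also $H^2(p,f^\star)\le N/m^2\le Nd/(4n)$. Thus, with probability at least $0.98$, both $p$ and $f^\star$ are within $\eta$ of $\hat p$. From now on we fix first halves of the data for which this holds.

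Every $q$ within $\eta$ of $\hat p$ satisfies
\begin{equation}\label{eq:close}
  H(p,q)\le2\eta,\qquad H(f^\star,q)\le2\eta .
\end{equation}
By \eqref{eq:elem},
$\ell((1+s)q)\le\kappa+K\sum_i\int(p_i-(1+s)q_i)_+=O(\Delta)$.
By Lemma~\ref{lem:trim}(ii), the functions $p_i^\circ=\one_{E_i}\min\{p_i,(1+s)q_i\}$ satisfy
\begin{equation}\label{eq:trimmed}
  \log Z(p^\circ)\ge\log Z-O(\Delta),\qquad\pi^\circ:=\pi^{p^\circ}\in\M .
\end{equation}
In particular $Z(q)\ge(1+s)^{-N}Z/2$, so the infimum in line~3 is positive, and the chosen $q$ has $Z(q)\le2Z$. Since $\pi^\circ/q^\otimes$ is bounded, all the candidates exist.

Let $u_i=p_i/q_i-1$ and $F=F_u$. For fixed $\nu\in\M$, the mean of $\hat F(\nu)$ is $F(\nu)$. Since $\log(p_i^\circ/q_i)\le u_i$,
\begin{equation}\label{eq:value}
  F(\pi^\circ)=\log Z(p^\circ)+\sum_i\pi_i^\circ\big(u_i-\log(p_i^\circ/q_i)\big)\ge\log Z-O(\Delta).
\end{equation}

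\emph{Step 2: near-maximizers of $F$ are close to $\pi$.} We claim that, for a universal $c_1$ and every $\nu\in\M$,
\begin{equation}\label{eq:growth}
  \Gamma(\nu):=\log Z+c_1\Delta-F(\nu)\ \ge\ H^2(\nu,\pi).
\end{equation}
We may assume that $F(\nu)$ is finite. Let $w_i=\min\{u_i,s\}\in[-1,1]$. By $\nu_i\le4Kq_i$, \eqref{eq:elem} and \eqref{eq:close}, we have $F(\nu)\le F_w(\nu)+O(\Delta)$. Let $Q=\one_\C\,q^\otimes e^{\sum_iw_i}/Z$. Then
\[
  F_w(\nu)-\log Z=\int\nu\log(Q/\nu),\qquad\int Q\le e^{Ns}Z(q)/Z\le2e^{\sqrt N}.
\]
Let $\beta=\prod_i(1+w_i)e^{-w_i}$, whose factors lie in $[1-w_i^2,1]$. Since $q_i(1+w_i)\le p_i$, we have $\beta Q\le\pi$. Moreover, by \eqref{eq:elem},
\[
  \alpha:=\nu(1-\beta)\le4K\sum_iq_i(w_i^2)=O(K\eta^2).
\]
We split the integral with the weights $\beta$ and $1-\beta$. Using $\log y\le2(\sqrt y-1)$ and $\beta\sqrt Q\le\sqrt\pi$,
\[
  \int\beta\nu\log(Q/\nu)\le2\int\sqrt{\pi\nu}-2(1-\alpha)=-H^2(\nu,\pi)+2\alpha .
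\]
By Jensen's inequality,
\[
  \int(1-\beta)\nu\log(Q/\nu)\le\alpha\log\big(2e^{\sqrt N}/\alpha\big)=O(\Delta),
\]
where the bound is read as zero if $\alpha=0$. This proves \eqref{eq:growth}.

\emph{Step 3: some candidate is a near-maximizer.} Let $v_i=[f_i^\star/q_i-1]_s$. By Assumption~\ref{as:class}, \eqref{eq:elem} and \eqref{eq:close}, every $\nu\in\M$ with finite $F(\nu)$ satisfies
\begin{equation}\label{eq:uv}
  |F(\nu)-F_v(\nu)|\le4K\sum_iq_i(|u_i-v_i|)\le4K\big(N/m^2+12\eta^2/s\big)=O(\Delta).
\end{equation}
Let $v_i^S=\one_{i\in S}\,v_i/s$ and $\bar\nu=\nu^{v^S}$. This is the candidate with $f_i=f_i^\star$ for $i\in S$. Define
\[
  G=\sum_i(v_i^S-v_i),\qquad V=\frac5s\sum_iv_i^2 .
\]
For fixed $X$, the terms of $G$ are independent, centered, bounded by $1$ in absolute value, and have variance at most $v_i^2/s$. As $e^y\le1+y+\frac54y^2$ for $y\le2$, we obtain $\E_S\,e^{2G-V}\le1$ at every $X$. Also, by \eqref{eq:elem} and \eqref{eq:close}, $\nu(V)=O(K\eta^2/s)=O(\Delta)$ uniformly on $\M$.

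Let $\delta=F_v(\nu^v)-F_v(\bar\nu)$. Since $\bar\nu$ maximizes $F_v(\nu)+\nu(G)$, we have $\delta\le\bar\nu(G)-\nu^v(G)$. The Gibbs variational inequality and \eqref{eq:pyth} give
\[
  \bar\nu(2G-V)\le\KL(\bar\nu\|\nu^v)+\log\nu^v(e^{2G-V})\le\delta+\log\nu^v(e^{2G-V}).
\]
Combining the two bounds,
\[
  \delta\le\bar\nu(V)+\log\nu^v(e^{2G-V})-2\nu^v(G).
\]
The density $\nu^v$ does not depend on $S$. Hence the last term has mean zero, and the middle term has non-positive mean by Jensen's inequality. Thus $\E_S\,\delta=O(\Delta)$. Since $F_v(\nu^v)\ge F_v(\pi^\circ)$, \eqref{eq:value} and \eqref{eq:uv} yield
\begin{equation}\label{eq:good}
  \E_S\,\Gamma(\bar\nu)=O(\Delta).
\end{equation}

\emph{Step 4: the selection.} Fix $S$, so that there are at most $e^{|S|d}$ candidates, all independent of the $Y_{ik}$. For a candidate $\nu$, let $D_i=(\nu_i-\bar\nu_i)/q_i$ and
\[
  \xi(\nu)=(\hat F-F)(\nu)-(\hat F-F)(\bar\nu)=\frac1n\sum_{i,k}\big(D_i(Y_{ik})-p_i(D_i)\big).
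\]
We have $|D_i|\le4K$ and $q_iD_i^2\le16K(\sqrt{\nu_i}-\sqrt{\bar\nu_i})^2$. Using $p_i\le2q_i+(p_i-2q_i)_+$, then \eqref{eq:elem} with $r=1$, and then \eqref{eq:growth},
\[
  \sum_ip_i(D_i^2)\le32NK\,H^2(\nu,\bar\nu)+192K^2\eta^2
  \le64NK\big(\Gamma(\nu)+\Gamma(\bar\nu)\big)+192K^2\eta^2 .
\]
Let $\lambda=n/(128NK)$. The terms of $\lambda\xi(\nu)$ are independent, centered and bounded by $1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
  \log\E\,e^{\lambda\xi(\nu)}\le\frac{\lambda^2}n\sum_ip_i(D_i^2)
  \le\lambda\Big(\frac{\Gamma(\nu)+\Gamma(\bar\nu)}2+2\Delta\Big).
\]
Summing the exponential moments over the candidates and applying Jensen's inequality,
\[
  \E\max_\nu\Big\{\xi(\nu)-\frac{\Gamma(\nu)+\Gamma(\bar\nu)}2\Big\}\le2\Delta+\frac{|S|d}\lambda .
\]
The returned candidate has $\hat F(\hat\nu)\ge\hat F(\bar\nu)$, that is, $\xi(\hat\nu)\ge\Gamma(\hat\nu)-\Gamma(\bar\nu)$. Hence, given $S$,
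\[
  \E\,\Gamma(\hat\nu)\le3\Gamma(\bar\nu)+4\Delta+2|S|d/\lambda .
\]
Finally, $\E|S|\,d/\lambda=128KN^{3/2}d/n=8K\sqrt N\eta^2\le8\Delta$. With \eqref{eq:growth} and \eqref{eq:good}, this gives $\E H^2(\hat\nu,\pi)=O(\Delta)=O(\eps^2\log A/A)$. For large $A$, Markov's inequality bounds the probability that $\TV(\hat\nu,\pi)>\eps$ by $0.08$. Adding the probability $0.02$ excluded in Step~1 completes the proof.
\end{proof}

We next show that no method improves the exponent $3/2$. In the construction, each agent is slightly less reliable at one of about $\sqrt N$ locations. Its own demonstrations do not reveal which one, but about $\sqrt N$ agents share each weakness, and their effects on the team add up.

\begin{theorem}\name{Order $N^{3/2}$ demonstrations are necessary}\label{thm:lower}
  There is a universal $c>0$ such that the following holds. Let $N\ge2$, $K\ge4$, $d\ge\log(N+1)$ and $0<\eps\le10^{-4}$. There are a task $\C$ and classes $\Pc_i$ of at most $e^d$ densities such that every $p\in\prod_i\Pc_i$ satisfies Assumption~\ref{as:cover} with $\kappa=0$, and such that, if
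  \[
    m\ \le\ c\,\frac{K\,d\,N^{3/2}}{\eps^2\log(N+1)},
  \]
  then every method has $\TV(\hat\nu,\pi)>\eps$ with probability greater than $1/10$ for some $p\in\prod_i\Pc_i$.
\end{theorem}

\begin{proof}
\emph{Step 1: the instances.} Let
\[
  M=\lfloor\sqrt{N/2}\rfloor,\quad B=\Big\lfloor\frac d{\log(N+1)}\Big\rfloor,\quad
  \mu=\frac N{2M},\quad\rho=\frac{5000\,\eps}\mu,\quad w=\frac2{KBM}.
\]
Then $\mu\ge1$, $\rho\mu\le1/2$ and $M^2\ge N/8$. A site is a triple $z=(b,j,\sigma)$ with block $b\in\{1,\dots,B\}$, index $j\in\{1,\dots,M\}$ and sign $\sigma\in\{+,-\}$. A trajectory either is idle, or visits one site and then succeeds or fails. Every agent visits each site with probability $w$, and is idle with probability $1-4/K$. In each block, an agent has at most one \emph{weak} site. A visit succeeds with probability $(1-\rho)/2$ at a weak site, and $1/2$ elsewhere. This defines a class of $(2M+1)^B\le(N+1)^B\le e^d$ densities. The task requires all agents to visit the same site and succeed.

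Let $k_z$ be the number of agents for which $z$ is weak. Identifying $\C$ with the set of sites, $\pi(z)=(1-\rho)^{k_z}/\Sigma$, where
\[
  2BM\ge\Sigma=\sum_z(1-\rho)^{k_z}\ge2BM-\rho NB\ge BM .
\]
Hence $\pi_i/p_i\le2/(w\Sigma)\le K$ for every choice of weak sites.

We draw an instance at random. First draw independent uniform signs $\omega_{bj}$. Then, independently for each agent and block $b$, there is no weak site with probability $1/2$, and the weak site is $(b,j,\omega_{bj})$ with probability $1/(2M)$ for each $j$.

\emph{Step 2: the signs cannot be learned.} Fix $(b,j)$ and all the other signs. Let $P^\pm$ be the law of the $m$ demonstrations of one agent when $\omega_{bj}=\pm$, averaged over its weak sites. The sequence of visited sites has the same law under both, and we condition on it. The outcomes in different blocks are then independent, and only block $b$ depends on $\omega_{bj}$. Let $\E_0$ be the expectation under fair outcomes. Let $L_z$ be the likelihood ratio of the outcomes at $z$, when $z$ is weak, with respect to fair outcomes. The likelihood ratio of block $b$ under $P^\pm$ is
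\[
  L^\pm=\frac12+\frac1{2M}\sum_{j'\ne j}L_{(b,j',\omega_{bj'})}+\frac1{2M}L_{(b,j,\pm)}\ \ge\ \frac12 .
\]
Under $\E_0$ the $L_z$ are independent, with mean one and second moment $(1+\rho^2)^{n_z}$, where $n_z$ is the number of visits to $z$. Therefore
\[
  \E_0\frac{(L^+-L^-)^2}{L^-}\le\frac{(1+\rho^2)^{n_{(b,j,+)}}+(1+\rho^2)^{n_{(b,j,-)}}-2}{2M^2}.
\]
We have $mw\rho^2=2\cdot10^8\,m\eps^2M/(KBN^2)$, which is at most $5\cdot10^{-5}$ for small $c$. Each $n_z$ is binomial with parameters $m$ and $w$, so averaging over the visits gives
\[
  \KL(P^+\|P^-)\le\chi^2(P^+\|P^-)\le\frac{(1+w\rho^2)^m-1}{M^2}\le\frac{16\,mw\rho^2}N .
\]
Given the signs, the $N$ agents are independent. By Pinsker's inequality, the two laws of the whole data are within $\sqrt{8mw\rho^2}\le0.02$ in total variation. Every estimate of $\omega_{bj}$ is thus wrong with probability at least $0.49$.

\emph{Step 3: wrong signs cause error.} Given $\hat\nu$, let $\hat\omega_{bj}$ be a sign $\sigma$ that minimizes $\hat\nu(b,j,\sigma)$. The count $k=k_{(b,j,\omega_{bj})}$ is binomial with mean $\mu\ge1$, and $\mathbb P(k<\mu/5)\le0.37$. For $\mu\le5$ this follows from $\mathbb P(k=0)\le e^{-\mu}$, and for $\mu>5$ from Chebyshev's inequality. Call $(b,j)$ bad if $\hat\omega_{bj}\ne\omega_{bj}$ and $k\ge\mu/5$. The fraction of bad pairs has mean at least $0.12$, so it is at least $0.01$ with probability at least $0.11$. On a bad pair, $\hat\nu(b,j,-\omega_{bj})\le\hat\nu(b,j,\omega_{bj})$, while
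\[
  \pi(b,j,-\omega_{bj})-\pi(b,j,\omega_{bj})\ge\frac{1-e^{-\rho\mu/5}}{2BM}\ge\frac{\rho\mu}{20BM}.
\]
Each bad pair thus adds at least $\rho\mu/(40BM)$ to the total variation distance. With probability at least $0.11$, we have $\TV(\hat\nu,\pi)\ge\rho\mu/4000>\eps$, and the same holds for some fixed instance.
\end{proof}

For $\eps\ge e^{-\sqrt N}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to a factor of order $\log N$. For comparison, suppose that $p_i\in\Pc_i$ and that demonstrations of cooperation, that is, samples from $\pi$, are available. Maximum likelihood over the $e^{Nd}$ cooperative laws then needs $O(Nd/\eps^2)$ of them. Doing without such demonstrations multiplies this bound by $K\sqrt N$, up to logarithms, however rare the cooperation is.

\section{Examples}\label{sec:examples}

In Example~\ref{ex:carry}, $H^2(p,\hat p)\le2.1\cdot10^{-6}$. By Theorem~\ref{thm:reweight}, the reweighted models take the shortcut with probability at most $0.011$ for every horizon, against more than $0.999$ for exact guidance at $T=50$. More generally, on a finite space the task $\C=\{X_1=\dots=X_N\}$ gives the product of experts $\pi\propto\prod_ip_i$, and requiring overlapping segments to agree gives trajectory stitching. Theorems~\ref{thm:reweight} and~\ref{thm:upper} apply to both.

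When the task constrains each agent at every timestep, $K$ can grow with the horizon. For Markov agents this is avoided by treating each transition as a separate component. On a finite state space, the computations in Algorithm~\ref{alg:reweight} can then be carried out exactly.

\begin{corollary}\name{Timed cooperation}\label{cor:markov}
  Let agent $i$ move for $T$ steps on a finite set $\mathcal S$, from a given initial state, with transition matrix $P_i$. Let $\C$ be defined by constraints on pairs of consecutive team states. Assume that, under $\pi$, agent $i$ moves from $z$ to $z'$ at any given time with probability at most $KP_i(z,z')/|\mathcal S|$. Assume that learned matrices satisfy $|\mathcal S|^{-1}\sum_zH^2(P_i(z,\cdot),\hat P_i(z,\cdot))\le\delta^2$, with $0<\eps=NT\sqrt K\,\delta\le1/5$. Then a law on $\C$ within $5\eps$ of $\pi$ can be computed and sampled with a number of operations polynomial in $N$, $T$, $|\mathcal S|^N$, $1/\eps$ and $\log(1/Z)$.
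\end{corollary}

\begin{proof}
Take one component for each agent and time, with values $(z,z')\in\mathcal S^2$ and density $P_i(z,z')/|\mathcal S|$. Add to $\C$ the initial states and the requirement that consecutive transitions match. The cooperative law is unchanged, and the probability of the task becomes $Z|\mathcal S|^{-NT}$. Theorem~\ref{thm:reweight} applies with $NT$ components and $\eta^2=NT\delta^2$. Each $\pi^{a\hat p}$ is a Markov chain on $\mathcal S^N$, so forward and backward recursions give its marginals and a sample. The risk \eqref{eq:risk} is minimized by $b=1/(a_i+\gamma\nu_i/\hat p_i)$.
\end{proof}

The coverage condition of Corollary~\ref{cor:markov} holds with $K$ equal to $|\mathcal S|$ divided by the least positive transition probability, which does not depend on $T$. After discretization, the constraints of the river crossing and of the escape room of~\cite{MLEP} have the required form. For Markov priors and a fixed team, both tasks are thus solved in time polynomial in the horizon, and every sample is feasible.

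\section{Conclusion}\label{sec:conclusion}

We have shown that single-agent demonstrations determine the law of the cooperative trajectories whenever each role is covered on its own, and that order $KdN^{3/2}/\eps^2$ demonstrations per agent are necessary and sufficient up to logarithms. Exact guidance of models trained without knowledge of the task does not have this property, while one weight function per agent restores a polynomial bound. Our results leave a logarithmic gap. They also do not make conditioning computationally easy: Algorithm~\ref{alg:reweight} calls an exact guided sampler, and Algorithm~\ref{alg:main} enumerates exponentially many candidates. Whether the exponent $3/2$ can be attained with polynomially many calls to a guided sampler and a learner remains open.

\begin{thebibliography}{99}\small

\bibitem{MLEP} D.~L. Morales, R.~Lin, M.~Egerstedt, and F.~Pasqualetti, ``Capability composition in heterogeneous teams via barrier-guided diffusion sampling,'' arXiv:2611.23149, 2026.

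\bibitem{PFBA} L.~Peters, L.~Ferranti, A.~Bajcsy, and J.~Alonso-Mora, ``Coordinated diffusion: Generating multi-agent behavior without multi-agent demonstrations,'' arXiv:2605.11485, 2026.

\bibitem{DK} Y.~Du and L.~Kaelbling, ``Compositional generative modeling: A single model is not all you need,'' in \emph{ICML}, 2024.

\bibitem{GAP} D.~Gadginmath, A.~Allibhoy, and F.~Pasqualetti, ``Provably safe generative sampling with constricting barrier functions,'' arXiv:2602.21429, 2026.

\bibitem{Du23} Y.~Du \emph{et al.}, ``Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC,'' in \emph{ICML}, 2023.

\bibitem{Skreta} M.~Skreta \emph{et al.}, ``Feynman--Kac correctors in diffusion: Annealing, guidance, and product of experts,'' in \emph{ICML}, 2025.

\bibitem{Soiffer} D.~Soiffer, C.~Squires, Y.~Guan, J.~Hartford, and P.~Ravikumar, ``Catastrophic compositional generation: Why vanilla diffusion models fail to extrapolate,'' arXiv:2606.23920, 2026.

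\bibitem{KCJ} J.~Kuntz, F.~R. Crucinio, and A.~M. Johansen, ``Product-form estimators: Exploiting independence to scale up Monte Carlo,'' arXiv:2102.11575, 2021.

\bibitem{LYV} J.~Liu, M.~H. Yassaee, and S.~Verd\'u, ``Sharp bounds for mutual covering,'' arXiv:1901.00179, 2019.

\bibitem{JYW} Y.~Jin, Z.~Yang, and Z.~Wang, ``Is pessimism provably efficient for offline RL?'' in \emph{ICML}, 2021.

\bibitem{US} M.~Uehara and W.~Sun, ``Pessimistic model-based offline reinforcement learning under partial coverage,'' in \emph{ICLR}, 2022.

\bibitem{Huang} A.~Huang \emph{et al.}, ``Is best-of-$N$ the best of them? Coverage, scaling, and optimality in inference-time alignment,'' in \emph{ICML}, 2025.

\bibitem{SCV} J.~Steinhardt, M.~Charikar, and G.~Valiant, ``Resilience: A criterion for learning in the presence of arbitrary outliers,'' in \emph{ITCS}, 2018.

\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard, ``Scaling algorithms for unbalanced optimal transport problems,'' \emph{Mathematics of Computation}, vol.~87, 2018.

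\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Gupta} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, and Z.~Xun, ``Diffusion posterior sampling is computationally intractable,'' in \emph{ICML}, 2024.

\bibitem{SDME} Y.~Song, C.~Durkan, I.~Murray, and S.~Ermon, ``Maximum likelihood training of score-based diffusion models,'' in \emph{NeurIPS}, 2021.

\bibitem{Csiszar} I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Annals of Probability}, vol.~3, no.~1, pp.~146--158, 1975.

\bibitem{Zhang} T.~Zhang, ``From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Annals of Statistics}, vol.~34, no.~5, 2006.

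\end{thebibliography}

\end{document}
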